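# SGLS: Tracking Drifting Dynamics at the Minimax Rate under Precision-Weighted Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification bound for the Dual-Arm Kalman Filter (DAKF) multiplies parameter drift by the excitation condition number $\kappa$. We introduce split-gain least squares (SGLS), a one-pass estimator for the same model with arbitrary predictable regressors. When excitation recurs over enough blocks, SGLS removes both this factor and the logarithm in the noise term. We also determine the minimax tracking error, up to constants, in every fixed dimension $n\ge2$. With unit excitation and drift $\omega$ per block, it is
$$\omega^{1/3}+\kappa^{1/3}\omega^{2/3}+\kappa^{1/2}\omega .$$
The middle term is caused by feedback and is absent for deterministic regressors. For slow drift, this rate improves on the optimized DAKF bound by a factor $\kappa^{1/3}$, and least squares loses at least $\kappa^{1/6}$ under every deterministic discount sequence.

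## 1 Introduction

An adaptive filter has to learn a transition matrix while that matrix moves. Its regressors are often much stronger in some directions than in others. Least squares can then mistake a small drift along a strong direction for a large change along a weak one. A shorter memory limits this confusion, but discards the samples that the weak direction needs.

We study the filtered-state regression of the DAKF paper (Anonymous, 2027),
$$y_s=A_s\phi_{s-1}+b_s+\xi_s,\qquad A_s\in\mathbb R^{n\times n},\tag{1}$$
where $b_s$ is filtering bias and $\xi_s$ is centered noise. Let $q_s$ be the discounted precision of sample $s$, and $S_T=\sum_sq_s$. Theorem 1 of that paper, which we call the *DAKF bound*, assumes $\|\phi_{s-1}\|\le L$ and precision-weighted persistent excitation (PW-PE), $\sum_sq_s\phi_{s-1}\phi_{s-1}^\top\succeq\alpha S_TI$. For a ridge penalty $\lambda_0\le\alpha S_T$, and apart from an initialization term, its bound on the Frobenius error has order
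$$\sqrt{\frac{n^2\log\big(1+\frac{L^2S_T}{n\lambda_0}\big)+n\log\frac n\delta}{\alpha S_T}}+\sqrt{\frac{\sum_sq_s\|b_s\|^2}{\alpha S_T}}+\kappa\,\frac{\sum_sq_s\|A_s-A_T\|_F}{S_T},\qquad\kappa=\frac{L^2}{\alpha}.\tag{2}$$

We ask how much of this dependence on $\kappa$ is unavoidable when regressors may react to past observations.

Our estimator gives each sample a predictable weight and a retrospective weight. The predictable weight collects information in weak directions. The retrospective weight stops drift in strong directions from contaminating them.

The paper makes three contributions. First, Theorem 1 recovers (2) with one excitation block, and removes its logarithms and its factor $\kappa$ with sufficiently many. Second, Theorem 2 gives matching minimax bounds and a polynomial separation between predictable and deterministic regressors. Third, Proposition 1 shows that no choice of discounts makes least squares optimal.

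## 2 Related Work

**Self-normalized identification.** Lai & Wei (1982) and Abbasi-Yadkori et al. (2011) control least squares with predictable regressors, at a logarithmic cost. Whitehouse et al. (2023) replace the log-determinant by a log-condition number and an iterated logarithm. The noise term in our one-block case is of this known type. These results concern a constant parameter.

**Drift bias of least squares.** Cheung et al. (2019) and Russac et al. (2019) use sliding windows and discounting in nonstationary linear bandits. Zhao et al. (2021) find a flaw in the claim that the resulting bias is bounded by total variation. Their repair multiplies the variation by $L\sqrt{nT/\lambda_0}$ on a window of length $T$. Under recurring excitation, SGLS has a total-variation bound with a universal constant.

**Tracking rates.** The cube-root rate for Lipschitz drift is classical; Moulines et al. (2005) obtain it for time-varying autoregressions. Eweda (1994) and Guo & Ljung (1995) compare tracking algorithms under distributional assumptions on the regressors, where gradient methods can outperform least squares. Recent work treats momentum methods under stochastic excitation (Jin et al., 2026) and excess risk under drift (Brock & Nagler, 2026). For deterministic designs, the modulus-of-continuity theory of Donoho (1994) applies, and our deterministic rate is included as a benchmark. We know of no earlier determination of the minimax dependence on $\kappa$ for predictable regressors.

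**Predictable weights and feedback.** The closest method is $W$-decorrelation (Deshpande et al., 2018), developed further by Khamaru et al. (2021) for inference on a constant parameter. We borrow its predictable weights and its telescoping variance bound. Our recursion (3) becomes that of Deshpande et al. if the running Gram matrix is held at zero. The new elements are the discounted preconditioner, the retrospective weights and the drift analysis. Adaptive designs that hide a constant parameter appear in Lai & Wei (1982), Khamaru et al. (2021) and Lattimore (2023). Our lower bound builds on that idea and uses drift to renew the hidden uncertainty indefinitely.

## 3 Split-Gain Least Squares

### 3.1 Setting and blocks

We keep the noise assumptions of the DAKF bound. The quantities $A_s,\phi_{s-1},b_s$ and the known scale $\sigma_s>0$ are $\mathcal F_{s-1}$-measurable. The noise is adapted, and each coordinate of $\xi_s/\sigma_s$ is centered and 1-sub-Gaussian given $\mathcal F_{s-1}$. The coordinates may be dependent. For deterministic $a_s\in[0,1]$, put
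$$q_s=a_s/\sigma_s^2,\qquad u_s=\sqrt{q_s}\,\phi_{s-1},\qquad \tilde y_s=\sqrt{q_s}\,y_s,\qquad\zeta_s=\sqrt{q_s}\,\xi_s .$$

Stopping times $0=t_0<t_1<\dots<t_N=T$, with $N$ and $T$ fixed, divide the window into blocks $I_j=(t_{j-1},t_j]$. The information and drift in block $j$ are
$$\Gamma_j=\sum_{s\in I_j}u_su_s^\top,\qquad\nu_j=\sum_{s\in I_j}\|A_s-A_{s-1}\|_F,$$
with $A_0:=A_1$. Write $\boldsymbol\nu=(\nu_1,\dots,\nu_N)$ and $\|v\|_M^2=v^\top Mv$. Unmarked norms are Euclidean or operator norms. The symbol $\lesssim$ hides only universal constants.

### 3.2 The recursion

Fix $m>0$, $\kappa\ge1$ and a forgetting rate $\gamma\in[\frac1{2N},\frac12]$. Define
$$\Lambda=n\big(2\gamma N+\log(1+\kappa)\big),\qquad c=\max\{1,N/\Lambda\},\qquad\lambda=cNm .$$
Let $\gamma_j=\gamma$ for $j<N$, and $\gamma_N=1$.

**Algorithm 1** SGLS

1. Set $Z=I$ and $D=Y=F=0$.
2. For $s=1,\dots,T$:
   - $Z\leftarrow(\lambda I+D+c\,u_su_s^\top)^{-1}(\lambda I+D)Z$.
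   - $F\leftarrow F+(c-1)\tilde y_su_s^\top Z$.
   - $D\leftarrow D+u_su_s^\top$ and $Y\leftarrow Y+\tilde y_su_s^\top$.
   - If $s=t_j$, set $F\leftarrow F+\gamma_jYZ$, then multiply $D$ and $Y$ by $1-\gamma_j$.
3. Return $\widehat A_T=\lambda^{-1}F(I-Z)^{-1}$, or zero if $I-Z$ is singular.

Let $V_s$ be the value of $\lambda I+D$ before sample $s$, and $Z_s$ the value of $Z$ after it. Then
$$V_s(Z_{s-1}-Z_s)=c\,u_su_s^\top Z_s,\qquad Z_0=I,\tag{3}$$
and $Z_s$ is $\mathcal F_{s-1}$-measurable. A sample thus corrects $Z$ with gain $c$ but enters the Gram matrix with gain one. With rank-one inverse updates, the cost is $O(n^2)$ per sample and $O(n^3)$ per block.

## 4 Guarantees through Recurring Excitation

### 4.1 Identification with bias and drift

**Definition 1 (Block PW-PE).** *The realized design satisfies block PW-PE with parameters $(m,\kappa)$ if $\Gamma_j\preceq\kappa mI$ for every $j$, and $\Gamma_j\succeq mI$ for at least half of the blocks. The latter blocks are called excited.*

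Suppose that $\|\phi_{s-1}\|\le L$, that the blocks carry equal precision, and that each satisfies PW-PE with constant $\alpha$. Then Definition 1 holds with $Nm=\alpha S_T$ and $\kappa=L^2/\alpha$.

**Theorem 1 (Identification under block PW-PE).** *Let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, block PW-PE implies*
$$\|\widehat A_T-A_T\|_F\lesssim\sqrt{\frac{n\big(n+\Lambda/c+\log\frac1\delta\big)}{Nm}}+\sqrt{\frac{\sum_sq_s\|b_s\|^2}{Nm}}+\min\{\mathcal D_0,\mathcal D_1,\mathcal D_2\},\tag{4}$$
*where*
$$\mathcal D_0=\frac{\sum_s\|u_s\|^2\|A_s-A_T\|_F}{Nm},\qquad\mathcal D_1=\Big(1+\frac{\kappa}{c\gamma N}\Big)\|\boldsymbol\nu\|_1,\qquad\mathcal D_2=\|\boldsymbol\nu\|_1+\sqrt{\frac{\kappa}{c\gamma^2N}}\,\|\boldsymbol\nu\|_2 .$$

The proof rests on an energy identity for (3), which bounds both families of weights on every sample path. A determinant argument then shows that $Z_T$ is a strict contraction, however the regressors are ordered within blocks. Appendices A.1–A.4 contain the full argument.

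**Corollary 1 (Removing the condition number).** *If $N\ge n\kappa^{2/3}$ and $\gamma=1/(2\sqrt{nN})$, then (4) gives*
$$\|\widehat A_T-A_T\|_F\lesssim\sqrt{\frac{n^2+n\log\frac1\delta}{Nm}}+\sqrt{\frac{\sum_sq_s\|b_s\|^2}{Nm}}+\min\Big\{\sqrt N\|\boldsymbol\nu\|_2,\ \Big(1+\frac{n\kappa}N\Big)\|\boldsymbol\nu\|_1\Big\}.\tag{5}$$

For a steady linear drift of $\nu$ per block, the drift term falls from order $\kappa N\nu$ in (2) to $N\nu$. For a single jump of size $\Delta$ in mid-window, it falls from order $\kappa\Delta$ to $\Delta$ once $N\ge n\kappa$.

**Remark 1 (One block recovers the DAKF bound).** For $N=1$ we have $c=1$, and SGLS is unregularized weighted least squares for every $m$. Take $m=\alpha S_T$ and $\kappa=L^2/\alpha$, and use $\mathcal D_0$. Then (4) is at most a constant times (2) whenever $\alpha S_T\ge n\lambda_0$.

If $S_T$ is random, apply the theorem for all $i\ge0$ with $m=2^in\lambda_0$, $\kappa=2L^2/\alpha$ and failure probability $\delta/((i+1)(i+2))$. The added iterated logarithm is absorbed by the logarithm in (2).

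### 4.2 The minimax tracking rate

Fix deterministic scales $\sigma_s$, and set $a_s=1$ and $b_s=0$. Divide the horizon into $J$ fixed blocks of at least $n$ samples each. For $\nu>0$, let $\mathcal E$ be the event that

- $\Gamma_j\preceq\kappa mI$ and $\nu_j\le\nu$ for all $j$, and
- for every $k\le J$, at least half of the last $k$ blocks are excited.

The *risk* of an estimator is the infimum of all $\rho$ such that
$$\Pr\big(\mathcal E\cap\{\|\widehat A_T-A_T\|_F>\rho\}\big)\le\tfrac18$$
in every model (1) satisfying Section 3.1. The DAKF bound treats its excitation event in the same way. Let $\mathcal R$ be the infimum of the risk over all estimators. Let $\mathcal R_{\rm det}$ be the same quantity when only models with deterministic regressors are allowed.

**Theorem 2 (Minimax rates and the cost of feedback).** *Let $n\ge2$, $\omega=\nu\sqrt m$ and $J\ge(n/\omega)^{2/3}$. Then, with universal constants,*
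$$\sqrt m\,\mathcal R_{\rm det}\asymp(n^2\omega)^{1/3}+\sqrt\kappa\,\omega,\tag{6}$$
$$(n^2\omega)^{1/3}+(\kappa\omega^2)^{1/3}+\sqrt\kappa\,\omega\ \lesssim\ \sqrt m\,\mathcal R\ \lesssim\ (n^2\omega)^{1/3}+n^{5/6}(\kappa\omega^2)^{1/3}+\sqrt\kappa\,\omega.\tag{7}$$
*SGLS attains the upper bound in (7) on the last $N=\lceil(n/\omega)^{2/3}\rceil$ blocks, with $\gamma=\min\{\frac12,\kappa^{1/3}/N\}$.*

For the middle term, we let one coefficient rise and fall with hidden signs while another stays constant. Each regressor is chosen orthogonal to the posterior mean of the parameter. The data then have exactly the same law as under $A_s\equiv0$. Yet the fluctuations of the posterior mean turn the regressors enough to keep them exciting (Appendix A.7).

**Proposition 1 (Discounting cannot attain the rate).** *Let $n=2$, with two samples per block, $\kappa\ge8$ and $\kappa\omega^2\le1$. For any deterministic discounts, ridge penalty $\lambda_0\ge0$ and ridge center, weighted ridge regression has risk at least $\kappa^{1/6}\omega^{1/3}/(8\sqrt m)$.*

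Table 1: Order of $\sqrt m$ times the error in fixed dimension. The first row optimizes (2) over the window length for equal-precision blocks and omits logarithms. The second row is Proposition 1, with (6) supplying its last entry.

| | $\omega\le\kappa^{-1}$ | $\kappa^{-1}\le\omega\le\kappa^{-1/2}$ | $\omega\ge\kappa^{-1/2}$ |
|---|---|---|---|
| DAKF bound | $\kappa^{1/3}\omega^{1/3}$ | $\kappa\omega$ | $\kappa\omega$ |
| Discounted least squares, lower bound | $\kappa^{1/6}\omega^{1/3}$ | $\kappa^{1/6}\omega^{1/3}$ | $\kappa^{1/2}\omega$ |
| **SGLS and minimax rate** | $\omega^{1/3}$ | $\kappa^{1/3}\omega^{2/3}$ | $\kappa^{1/2}\omega$ |

**Remark 2 (Two consequences of feedback).** Fix $n\ge2$. At $\omega=\kappa^{-3/4}$, Theorem 2 gives $\mathcal R/\mathcal R_{\rm det}\asymp\kappa^{1/12}$, so feedback has a polynomial cost.

The block count $\kappa^{2/3}$ in Corollary 1 is also necessary. Take $J=N$ and $\omega=nN^{-3/2}$. In units of $m^{-1/2}$, the right side of (5) has order $N^{-1/2}$, while (7) forces an error of order $\kappa^{1/3}/N$. Hence no estimator satisfies (5) with $N=o(\kappa^{2/3})$.

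## 5 Discussion and Limitations

The polynomial gains require excitation that recurs across blocks. The filtering-bias term and the need for calibrated noise scales are unchanged from the DAKF bound. The optimal window uses $\nu$, although Theorem 1 holds for arbitrary drift.

The first and last terms of (7) are sharp in all parameters, while the middle term has a gap of $n^{5/6}$ in the dimension. Its lower bound uses bounded non-Gaussian noise and leaves some blocks unexcited. The other lower bounds excite every block. All of them concern the regression class (1), rather than the output of a particular Kalman filter. We have not optimized constants or run experiments.

## A Proofs of the Guarantees

### A.1 Weights and the energy identity

Set $D_0=0$, $W_0=\lambda I$, and for $1\le j\le N$,
$$D_j=(1-\gamma)D_{j-1}+\Gamma_j,\qquad W_j=\lambda I+(1-\gamma_j)D_j,\qquad\bar Z_j=\sum_{i=j}^N\gamma_i(1-\gamma)^{i-j}Z_{t_i}.$$
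Thus $W_N=\lambda I$ and $W_{j-1}+\Gamma_j=\lambda I+D_j$. The coefficients in $\bar Z_j$ sum to one. Moreover $\bar Z_N=Z_T$, and $\bar Z_j=\gamma Z_{t_j}+(1-\gamma)\bar Z_{j+1}$ for $j<N$.

Unrolling Algorithm 1 gives $F=\lambda\sum_s\tilde y_sw_s^\top$, where
$$w_s=\lambda^{-1}\big[(c-1)Z_s+\bar Z_j\big]^\top u_s\qquad(s\in I_j).\tag{8}$$

For a unit vector $v$, put $v_s=Z_sv$ and define
$$r_s=u_s^\top v_s,\qquad k_s=u_s^\top V_s^{-1}u_s,\qquad d_s=(2c-1+c^2k_s)r_s^2,\qquad E_j=\|v_{t_j}\|_{W_j}^2 .$$
Since $c\ge1$, we have $d_s\ge c(1+ck_s)r_s^2$.

**Lemma 1.** *On every sample path, $\|Z_s\|\le1$ and*
$$E_{j-1}-E_j=\sum_{s\in I_j}d_s+\gamma_j\|v_{t_j}\|^2_{D_j},\qquad\sum_sd_s+\sum_j\gamma_j\|v_{t_j}\|_{D_j}^2\le\lambda,\tag{9}$$
$$\|w_s\|\le\frac{\|u_s\|}{Nm},\qquad\sum_sw_sw_s^\top\preceq\frac I{Nm},\tag{10}$$
$$\sum_{s\le t_j}u_sw_s^\top=I-Z_{t_j}+\lambda^{-1}D_j(\bar Z_j-Z_{t_j}).\tag{11}$$

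*Proof.* By (3), $v_{s-1}=v_s+cr_sV_s^{-1}u_s$. Expanding the square gives
$$\|v_{s-1}\|_{V_s}^2-\|v_s\|^2_{V_s+u_su_s^\top}=d_s .$$
Summing within blocks proves (9), because $E_0=\lambda$. The energy never increases and always dominates $\lambda\|v_s\|^2$, so $\|Z_s\|\le1$. This and (8) give the first part of (10).

For the second part, convexity yields
$$\sum_j\|\bar Z_jv\|_{\Gamma_j}^2\le\sum_j\sum_{i\ge j}\gamma_i(1-\gamma)^{i-j}\|v_{t_i}\|_{\Gamma_j}^2=\sum_i\gamma_i\|v_{t_i}\|_{D_i}^2 .$$
Using $((c-1)a+b)^2\le c((c-1)a^2+b^2)$ and (9), we obtain $\sum_s(w_s^\top v)^2\le c/\lambda=1/(Nm)$.

Finally, let $P_j$ be $\lambda$ times the right side of (11), with $P_0=0$. For $1\le j\le N$,
$$P_{j-1}=\lambda I-W_{j-1}Z_{t_{j-1}}+(1-\gamma)D_{j-1}\bar Z_j,\qquad P_j=\lambda I-(\lambda I+D_j)Z_{t_j}+D_j\bar Z_j .$$
Summing (3) over $I_j$ gives
$$(\lambda I+D_j)Z_{t_j}=W_{j-1}Z_{t_{j-1}}-(c-1)\sum_{s\in I_j}u_su_s^\top Z_s .$$
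Therefore $P_j-P_{j-1}=(c-1)\sum_{I_j}u_su_s^\top Z_s+\Gamma_j\bar Z_j=\lambda\sum_{I_j}u_sw_s^\top$. ∎

At $j=N$, (11) reads $\sum_su_sw_s^\top=I-Z_T$. Whenever this matrix is invertible,
$$(\widehat A_T-A_T)(I-Z_T)=\sum_s\zeta_sw_s^\top+\sum_s\sqrt{q_s}\,b_sw_s^\top+\sum_s(A_s-A_T)u_sw_s^\top.\tag{12}$$

### A.2 Contraction under block excitation

Assume block PW-PE in this subsection and the next. Both also apply to the variant of SGLS with $c=1$ and $\lambda=Nm$.

For $\rho>0$, define
$$\Lambda_j(\rho)=\log\det(\rho I+D_j)-\log\det(\rho I+(1-\gamma)D_{j-1})\ge0 .$$
We have $\|D_j\|\le\kappa m\min\{N,1/\gamma\}$ and $\rho I+(1-\gamma)D_j\succeq(1-\gamma)(\rho I+D_j)$. Hence, for $\rho\ge m\min\{N,1/\gamma\}$,
$$\sum_j\Lambda_j(\rho)\le\log\det(I+D_N/\rho)+nN\log\frac1{1-\gamma}\le\Lambda.\tag{13}$$

**Lemma 2.** *$\|Z_T\|\le(25/26)^{1/8}$. In particular, $\|(I-Z_T)^{-1}\|\lesssim1$.*

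*Proof.* Write $d^{(j)}=\sum_{I_j}d_s$. We first show that at least $N/4$ blocks satisfy
$$d^{(j)}\ge cm\|v_{t_j}\|^2/25.\tag{14}$$

Suppose $c=1$. Then $v_{t_{j-1}}=v_{t_j}+W_{j-1}^{-1}\Gamma_jv_{t_j}$, so
$$d^{(j)}=\|v_{t_{j-1}}\|^2_{W_{j-1}}-\|v_{t_j}\|^2_{W_{j-1}+\Gamma_j}\ge\|v_{t_j}\|_{\Gamma_j}^2 .$$
Every excited block therefore satisfies (14).

Now suppose $c=N/\Lambda>1$. Put $\Lambda_j=\Lambda_j(\lambda)=\sum_{I_j}\log(1+k_s)$. For $p\in I_j$, the eigenvalues $\mu$ of $W_{j-1}^{-1}V_p$ satisfy $1\le\mu\le e^{\Lambda_j}$. Since $1-1/\mu\le\log\mu$,
$$\sum_{s\in I_j,\,s<p}u_su_s^\top=V_p-W_{j-1}\preceq\Lambda_jV_p .$$
Also,
$$\|v_p-v_{p-1}\|_{V_p}^2=c^2k_pr_p^2\le d_p\frac{ck_p}{1+ck_p}\le c\,d_p\log(1+k_p).$$
For $s\in I_j$, write $u_s^\top v_{t_j}=r_s+\sum_{p\in I_j,\,p>s}u_s^\top(v_p-v_{p-1})$. The triangle inequality in $\ell^2(I_j)$, followed by Cauchy–Schwarz, gives
$$\|v_{t_j}\|_{\Gamma_j}\le\sqrt{d^{(j)}/c}+\sqrt{\Lambda_j}\sum_{p\in I_j}\sqrt{c\,d_p\log(1+k_p)}\le(1+c\Lambda_j)\sqrt{d^{(j)}/c}.$$
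By (13), $\sum_jc\Lambda_j\le N$, so fewer than $N/4$ blocks have $c\Lambda_j>4$. At least $N/4$ excited blocks remain, and they satisfy (14).

In either case, $cm=\lambda/N$ and $\gamma_j\ge1/(2N)$. By (9), each block satisfying (14) has $E_{j-1}-E_j\ge E_j/(25N)$. The energy does not increase on the other blocks. Thus
$$\lambda\|Z_Tv\|^2=E_N\le\lambda\Big(1+\frac1{25N}\Big)^{-N/4}\le\lambda\Big(\frac{25}{26}\Big)^{1/4}.\qquad∎$$

### A.3 Bias and drift

Stacking matrices $P_i$ horizontally and $Q_i$ vertically shows that
$$\Big\|\sum_iP_iQ_i\Big\|_F\le\Big(\sum_i\|P_i\|_F^2\Big)^{1/2}\sup_{\|v\|=1}\Big(\sum_i\|Q_iv\|^2\Big)^{1/2}.\tag{15}$$
By (10) and (15), the bias term in (12) has norm at most $(\sum_sq_s\|b_s\|^2/(Nm))^{1/2}$.

**Lemma 3.** *$\|\sum_s(A_s-A_T)u_sw_s^\top\|_F\lesssim\min\{\mathcal D_0,\mathcal D_1,\mathcal D_2\}$.*

*Proof.* The bound $\mathcal D_0$ follows from the first part of (10). For the others, let $\Delta_j=A_{t_{j+1}}-A_{t_j}$, so that $\|\Delta_j\|_F\le\nu_{j+1}$. By summation by parts and (11), the drift term equals
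$$\sum_j\sum_{s\in I_j}(A_s-A_{t_j})u_sw_s^\top-\sum_{j<N}\Delta_j(I-Z_{t_j})-\frac1\lambda\sum_{j<N}\Delta_jD_j(\bar Z_j-Z_{t_j}).\tag{16}$$

*First sum.* Expanding $A_s-A_{t_j}$ into increments gives
$$\Big(\sum_{s\in I_j}\|(A_s-A_{t_j})u_s\|^2\Big)^{1/2}\le\sum_{p\in I_j}\|(A_p-A_{p-1})\Gamma_j^{1/2}\|_F\le\sqrt{\kappa m}\,\nu_j .$$
By (10) and (15), the first sum has norm at most $\sqrt{\kappa/N}\|\boldsymbol\nu\|_2$. Since $c\gamma\le1/2$, this is at most $\min\{\mathcal D_1,\mathcal D_2\}$.

*Second sum.* Its norm is at most $2\|\boldsymbol\nu\|_1$.

*Third sum.* Since $\|D_j\|\le\kappa m/\gamma$, its norm is at most $2\kappa\|\boldsymbol\nu\|_1/(c\gamma N)$. This completes the bound $\mathcal D_1$.

For $\mathcal D_2$, put $f_j=\|\bar Z_jv\|_{D_j}$ and $g_j=\|v_{t_j}\|_{D_j}$. Because $(1-\gamma)D_j\preceq D_{j+1}$, for $j<N$ we have
$$f_j\le\gamma g_j+\sqrt{1-\gamma}\,f_{j+1}\le\tfrac\gamma2(2g_j)+(1-\tfrac\gamma2)f_{j+1}.$$
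Convexity gives $f_j^2\le2\gamma g_j^2+(1-\gamma/2)f_{j+1}^2$. Summing, and using $f_N=g_N$ and (9),
$$\frac\gamma2\sum_{j<N}f_j^2\le2\gamma\sum_{j<N}g_j^2+g_N^2\le2\lambda .$$
Together with $\sum_{j<N}g_j^2\le\lambda/\gamma$, this yields $\sum_{j<N}(f_j+g_j)^2\le9\lambda/\gamma$. By (15), the third sum has norm at most
$$\frac{\|\boldsymbol\nu\|_2}\lambda\sqrt{\frac{\kappa m}\gamma\cdot\frac{9\lambda}\gamma}=3\sqrt{\frac\kappa{c\gamma^2N}}\,\|\boldsymbol\nu\|_2.\qquad∎$$

### A.4 Noise, and proofs of Theorem 1 and Corollary 1

By (8), row $i$ of the noise term in (12), written as a column, is $X_i+X_i'$, where
$$X_i=\frac{c-1}\lambda\sum_s\zeta_{s,i}Z_s^\top u_s,\qquad X_i'=\frac1\lambda\sum_j\gamma_jZ_{t_j}^\top M_{j,i}.$$
Here $M_{0,i}=0$ and $M_{j,i}=(1-\gamma)M_{j-1,i}+\sum_{I_j}\zeta_{s,i}u_s$.

**Predictable part.** On every path, (9) gives $(c-1)^2\lambda^{-2}\sum_sr_s^2\le1/(Nm)$. Since $r_s$ is predictable, the exponential supermartingale gives
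$$\mathbb E\,e^{\theta^\top X_i}\le e^{\|\theta\|^2/(2Nm)}\qquad(\theta\in\mathbb R^n).$$
Integrating over $\theta\sim\mathcal N(0,\frac{Nm}2I)$ yields $\mathbb E\exp(Nm\|X_i\|^2/4)\le2^{n/2}$. Apply Jensen's inequality to the average over rows, then Markov's inequality. With probability at least $1-\delta/2$,
$$\sum_i\|X_i\|^2\le\frac{4n\big(n+\log\frac2\delta\big)}{Nm}.\tag{17}$$

**Retrospective part.** Let $\rho=m/\gamma$ and $U_{j,i}=\|M_{j,i}\|^2_{(\rho I+D_j)^{-1}}$. Since $\rho\sum_j\gamma_j\le3Nm\le3\lambda$, Lemma 1 gives $\sum_j\gamma_j\|v_{t_j}\|^2_{\rho I+D_j}\le4\lambda$ for every unit $v$. Cauchy–Schwarz then gives
$$\|X_i'\|^2\le\frac4\lambda\sum_j\gamma_jU_{j,i}.\tag{18}$$

We bound this sum by the method of mixtures, as in Abbasi-Yadkori et al. (2011). For $P\succ0$, let
$$\Psi(M,P)=(\det P)^{-1/2}e^{\frac12\|M\|_{P^{-1}}^2}=(2\pi)^{-n/2}\int e^{\theta^\top M-\frac12\theta^\top P\theta}\,d\theta .$$
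For $\mathcal F_{s-1}$-measurable $M$ and $P$, sub-Gaussianity under the integral gives
$$\mathbb E\big[\Psi(M+\zeta_{s,i}u_s,\,P+u_su_s^\top)\mid\mathcal F_{s-1}\big]\le\Psi(M,P).\tag{19}$$

Fix $i$. Let $P=\rho I+D$, with $D$ the running matrix of Algorithm 1. Let $M$ accumulate $\zeta_{s,i}u_s$ and be discounted along with $D$. At time $t_j$, discounting multiplies $M$ by $1-\gamma_j$ and replaces $P$ by a positive definite matrix that dominates $(1-\gamma_j)P$. It therefore lowers $\|M\|_{P^{-1}}^2$ by at least $\gamma_jU_{j,i}$.

Let $\ell_s$ be the increase in $\log\det P$ caused by adding $u_su_s^\top$. By (19) and the preceding observation,
$$\exp\Big(\frac12\Big[\|M\|_{P^{-1}}^2+\sum_{j:\,t_j\le s}\gamma_jU_{j,i}-\sum_{p\le s}\ell_p\Big]\Big),$$
evaluated after step $s$, is a supermartingale starting at one.

The total $\sum_{p\le T}\ell_p=\sum_j\Lambda_j(\rho)$ is the same for all rows. By Jensen's and Markov's inequalities, with probability at least $1-\delta/2$,
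$$\frac1n\sum_{i,j}\gamma_jU_{j,i}\le\sum_j\Lambda_j(\rho)+2\log\frac2\delta .$$
On this event, block PW-PE, (13) and (18) imply
$$\sum_i\|X_i'\|^2\le\frac{4n\big(\Lambda+2\log\frac2\delta\big)}{cNm}.\tag{20}$$
Insert (17), (20) and the bounds of Appendix A.3 into (12), and apply Lemma 2. This proves Theorem 1. ∎

**Proof of Corollary 1.** The choice of $\gamma$ is admissible because $N\ge n$. Since $\log(1+\kappa)\le2\kappa^{1/3}\le2\sqrt{N/n}$, we have $\Lambda\le3\sqrt{nN}$ and $1/c\le\Lambda/N\le3\sqrt{n/N}$. Therefore
$$\frac\Lambda c\le9n,\qquad\frac\kappa{c\gamma N}\le\frac{6n\kappa}N,\qquad\frac\kappa{c\gamma^2N}\le\frac{12\kappa n^{3/2}}{\sqrt N}\le12N .$$
Substitute these in (4) and use $\|\boldsymbol\nu\|_1\le\sqrt N\|\boldsymbol\nu\|_2$. ∎

### A.5 Upper bounds in Theorem 2

From now on we work with $(u_s,\tilde y_s)$. Replacing $u_s$ by $u_s/\sqrt m$ and $A_s$ by $\sqrt mA_s$, we may assume $m=1$ and $\nu=\omega$.

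Use the last $N=\lceil(n/\omega)^{2/3}\rceil$ blocks, which satisfy block PW-PE on $\mathcal E$. This choice gives
$$n/\sqrt N+N\omega\le2(n^2\omega)^{1/3}+\omega.\tag{21}$$

**Predictable regressors.** With the stated $\gamma$, we have $\Lambda\le4n\kappa^{1/3}$. Apply Theorem 1 with $\delta=1/8$, using $\mathcal D_2$ and $1/c\le\Lambda/N$. The error is at most a constant times
$$\frac n{\sqrt N}+N\omega+\frac{\sqrt n\,\Lambda}N+\omega\sqrt{\frac\kappa{c\gamma^2}} .$$
The third term is at most $4n^{5/6}(\kappa\omega^2)^{1/3}$. If $\gamma=1/2$, the fourth is at most $2\sqrt\kappa\,\omega$. Otherwise $\gamma=\kappa^{1/3}/N$ and $N>2$, so $1/c\le4n\gamma$ and $N\le2(n/\omega)^{2/3}$. The fourth term is then at most
$$2\omega\kappa^{1/3}\sqrt{nN}\le3n^{5/6}(\kappa\omega^2)^{1/3}.$$
With (21), this proves the upper bound in (7).

**Deterministic regressors.** Use the variant with $c=1$, $\lambda=N$ and $\gamma=1/2$. The weights $w_s$ are now deterministic. By (10), the argument for (17) applies to the whole noise term and bounds it by a constant times $n/\sqrt N$. Also $\mathcal D_2\le N\omega+2\sqrt\kappa\,\omega$. Lemmas 2 and 3, with (21), prove the upper bound in (6). ∎

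### A.6 Lower bounds with deterministic regressors

Each construction uses the first $n$ samples of a block. Any further samples have zero regressor and zero response. Let $e_1,\dots,e_n$ be the standard basis.

**The term $\sqrt\kappa\,\omega$.** In every block use
$$\frac{e_1+\sqrt\kappa e_2}{\sqrt2},\quad\frac{-e_1+\sqrt\kappa e_2}{\sqrt2},\quad e_3,\dots,e_n,$$
so that $\Gamma_j=\operatorname{diag}(1,\kappa,1,\dots,1)$. Let the first row of $A_s$ be $\frac\omega4(\sqrt\kappa,-1,0,\dots,0)$ at the first sample of a block, and $\frac\omega4(\sqrt\kappa,1,0,\dots,0)$ at the others. All other rows are zero.

Then $\nu_j\le\omega$ and $A_su_s=0$ for every $s$. With the same noise, this model produces the same data as $A_s\equiv0$. Hence $\mathcal R_{\rm det}\ge\sqrt\kappa\,\omega/8$.

**The term $(n^2\omega)^{1/3}$.** If $\omega>n$, the preceding bound already dominates this term. Otherwise let $\rho=(n^2\omega)^{1/3}/2\le n/2$. Use regressors $e_1,\dots,e_n$ and independent standard Gaussian noise. For $\|B\|_F\le\rho$, set
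$$A_s=\big(1-(J-j)\omega/\rho\big)_+B\qquad(s\in I_j).$$
Then $\mathcal E$ holds and $A_T=B$. The Kullback–Leibler divergence to the zero model is at most $\frac12(1+\rho/\omega)\rho^2\le3n^2/16$.

By volume comparison, the ball $\|B\|_F\le\rho$ contains $4^{n^2}$ matrices at pairwise distance greater than $\rho/4$. By Fano's inequality, any test among them errs with average probability at least
$$1-\frac{3n^2/16+\log2}{n^2\log4}>\frac12 .$$
Thus $\mathcal R_{\rm det}\ge\rho/8$, which completes (6). ∎

### A.7 The feedback lower bound

Since $\mathcal R\ge\mathcal R_{\rm det}$, it remains to prove $\mathcal R\gtrsim(\kappa\omega^2)^{1/3}$. If $\kappa^2\omega<700^3$, this quantity is at most $700\,\omega^{1/3}$. If $\kappa\omega^2>32^{-3}$, it is at most $6\sqrt\kappa\,\omega$. Both cases follow from (6), so assume that neither holds. Define
$$\ell=\Big\lfloor\frac{(\kappa\omega^2)^{-1/3}}{32}\Big\rfloor\ge1,\qquad\varepsilon=\ell\omega,\qquad g=\frac{\sqrt\kappa}2,\qquad R=\frac38g^2\varepsilon^2 .$$
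We have $\ell\ge(\kappa\omega^2)^{-1/3}/64$, so $\kappa\varepsilon\ge700/64>32/3$. It follows that
$$\varepsilon\le R,\qquad R\gtrsim(\kappa\omega^2)^{1/3},\qquad64\ell g^2\varepsilon^2=16\kappa\omega^2\ell^3<10^{-3}.\tag{22}$$

**Periods.** Group the blocks into periods of $8\ell$ blocks. Within a period, assign the blocks the heights
$$0,\omega,\dots,(\ell-1)\omega,\quad\underbrace{\varepsilon,\dots,\varepsilon}_{6\ell\text{ plateau blocks}},\quad(\ell-1)\omega,\dots,\omega,0 .$$
Align the periods so that block $J$ ends a plateau, and truncate the earliest period if necessary.

**Feedback rule.** Maintain a number $\mu$, set to zero at time one and at the start of every period. At each of the first two samples of a block of height $h$, use the regressor
$$u=g\Big(-\frac{h\mu}Re_1+e_2\Big).$$
The first response coordinate will be a sign $y\in\{-1,1\}$. After observing it, update
$$\mu\leftarrow\mu+y\,gh(1-\mu^2).\tag{23}$$
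Since $2gh<1$, the value of $\mu$ stays in $(-1,1)$. The other samples have regressors $e_3,\dots,e_n$. All remaining responses and response coordinates are zero. The same rule is used in every model below.

**Models.** In the null model, $A_s\equiv0$ and the signs $y$ are independent and fair.

An alternative model is indexed by one sign $X$ for each period. The first row of $A_s$ is $(R,hX,0,\dots,0)$, the other rows vanish, and
$$\Pr(y\mid\text{past})=\tfrac12\big(1+y\,gh(X-\mu)\big).$$
The conditional mean $gh(X-\mu)$ equals the first coordinate of $A_su_s$. In all models, the noise is conditionally centered and supported in an interval of length two. It is therefore 1-sub-Gaussian by Hoeffding's lemma. The sign $X$ changes only between blocks of height zero, so $\nu_j\le\omega$.

**The laws coincide.** Draw the signs $X$ independently and uniformly. We claim that $\mu$ is the posterior mean of the current sign. This holds at the start of each period. If it holds before a sample, then $y$ is conditionally fair. By Bayes' rule, the new posterior probability of $X=1$ is
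$$\tfrac12(1+\mu)\big(1+y\,gh(1-\mu)\big),$$
which agrees with (23). By induction, the signs $y$ are independent and fair. The mixture of alternatives thus has exactly the same data law as the null.

**Excitation.** We work under this common law. Write the first two regressors of a block as $g(p_1e_1+e_2)$ and $g(p_2e_1+e_2)$. By (22), $|p_1|,|p_2|\le1$. Their $2\times2$ Gram matrix has trace at most $4g^2=\kappa$ and determinant $g^4(p_1-p_2)^2$. In particular, $\Gamma_j\preceq\kappa I$ always.

Call a period *bad* if $|\mu|$ exceeds $1/2$ during it. On a plateau block of any other period, (23) gives
$$|p_1-p_2|\ge\frac{3g\varepsilon^2}{4R}=\frac2g .$$
The determinant is then at least $4g^2$. The smaller eigenvalue is therefore at least one, and the block is excited.

Within a period, $\mu$ is a martingale with at most $16\ell$ increments, each bounded by $g\varepsilon$. By Doob's maximal inequality and (22), the period is bad with probability at most $64\ell g^2\varepsilon^2<10^{-3}$. Distinct periods are independent.

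Let $B_i$ count the bad periods among the last $i$. Then $\Pr(B_i\ge i/3)\le2^i10^{-i}=5^{-i}$. So with probability at least $3/4$, we have $B_i\le(i-1)/3$ for all $i$.

Among the last $k$ blocks, at least $3k/4$ are plateau blocks, and these belong to the last $i=\lceil k/(8\ell)\rceil$ periods. On the event just described, bad periods account for at most $6\ell(i-1)/3<k/4$ of them. Hence $\Pr(\mathcal E)\ge3/4$.

**Conclusion.** In these models, $\mathcal E$ is the same function of the data. For any estimator, one of the events
$$\mathcal E\cap\{(\widehat A_T)_{11}\ge R/2\},\qquad\mathcal E\cap\{(\widehat A_T)_{11}<R/2\}$$
has probability at least $3/8$ under the common law. The first forces an error of at least $R/2$ under the null. The second forces it under the mixture, and hence with probability at least $3/8$ under some fixed alternative. Therefore $\mathcal R\ge R/2\gtrsim(\kappa\omega^2)^{1/3}$, which completes Theorem 2. ∎

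### A.8 Proof of Proposition 1

Here $a_s$ denotes the estimator's discounts, while $u_s$ and $\mathcal E$ remain undiscounted. If $\lambda_0>0$, the shrinkage error on noiseless data is unbounded over constant matrices $A$, so the risk is infinite. We therefore take $\lambda_0=0$, and count an estimator with singular normal equations as having infinite error.

Normalize so that $\sum_sa_s=1$. Let $j(s)$ be the block containing $s$, and put
$$\bar\jmath=\sum_sa_sj(s),\qquad\tau=\sum_sa_s|j(s)-\bar\jmath|.$$

**Short memory gives large variance.** Use regressors $e_1,e_2$ in each block, $A_s\equiv0$ and standard Gaussian noise. At least half of the weight lies on blocks with $|j-\bar\jmath|\le2\tau$, and there are at most $4\tau+1$ such blocks.

For one of the two regressors, at least half of its own weight lies on those blocks. By Cauchy–Schwarz, the corresponding estimated entry is a centered Gaussian with variance at least $1/(4(4\tau+1))$. Its absolute value exceeds its standard deviation with probability greater than $1/8$. The risk is thus at least $\frac12(4\tau+1)^{-1/2}$.

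**Long memory gives large bias.** Let $g=\sqrt\kappa/2$. In block $j$ use $u_s=(p_s,g)^\top$ with the two values $p_s=\eta\operatorname{sign}(j-\bar\jmath)\pm1$. Choose $\eta\in\{-1,1\}$ so that
$$\Big|\sum_sa_sp_s(j(s)-\bar\jmath)\Big|\ge\tau .$$
This is possible because the sums for the two choices differ by $2\tau$.

Each $\Gamma_j$ has determinant $4g^2$ and trace at most $2g^2+4\le4g^2$. Hence $I\preceq\Gamma_j\preceq\kappa I$. Take zero noise, let the first row of $A_s$ be $(0,\omega(j(s)-\bar\jmath))$, and let the second row vanish. Then $\mathcal E$ holds.

Let $G=\sum_sa_su_su_s^\top$. The second coordinate of $\sum_sa_su_s\tilde y_{s,1}$ is zero by the definition of $\bar\jmath$. Since $(G^{-1})_{11}\ge1/G_{11}\ge1/4$,
$$|(\widehat A_T-A_T)_{11}|=(G^{-1})_{11}\,g\omega\Big|\sum_sa_sp_s(j(s)-\bar\jmath)\Big|\ge\frac{\sqrt\kappa\,\omega\tau}8 .$$

If $\tau\ge(\kappa\omega^2)^{-1/3}$, this bias is at least $(\kappa\omega^2)^{1/6}/8$. Otherwise $4\tau+1\le5(\kappa\omega^2)^{-1/3}$, and the variance bound gives risk at least $(\kappa\omega^2)^{1/6}/(2\sqrt5)$. Undoing the rescaling by $\sqrt m$ proves the proposition. ∎
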